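# Block Localization in Localist LLMs: A Counterexample and Short Corrected Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Diederich (2025b) asserts that group sparsity penalties above an explicit threshold, exponentially small in the attention margin, confine query and key weights to one block at every stationary point. We show that this statement is false, so it has no proof at full strength. The counterexample has two tokens and one head, satisfies all four assumptions, and can be made a global minimizer with an arbitrarily large off-block penalty.

We then recover the same conclusion in two ways, each in a few lines from one scaling identity. The first keeps an exponential threshold but changes the hypotheses, chiefly by leaving the target block unpenalized. It gives the original threshold as a special case. The second needs neither margin nor incoherence, but uses a different threshold. The counterexample shows that the first threshold cannot be lowered by more than a factor of two for the keys, and that the second has the right dependence on temperature and regularization.

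## 1. Introduction

A localist language model ties groups of weights to identifiable blocks of the input. Diederich (2025b) proposes to obtain this structure by penalizing query and key weights block by block. Theorem 1 of that paper, which we call the *localization claim*, specifies how large the penalties must be.

Our aim was a simpler proof of the claim. That aim cannot be met as posed, because the claim is false. We prove the following instead:

- The claim fails at an explicit stationary point, and even at a global minimizer (Theorem 1).
- With a margin and bounded queries, an exponentially small penalty removes the off-block keys. If the target block is unpenalized, it removes the off-block queries too (Theorem 2).
- If every block is penalized, a threshold independent of the margin localizes every stationary point (Theorem 3).

Theorems 2 and 3 are corrections, and neither is the original statement. Both rest on one observation: at a stationary point, the query penalties and the key penalties are the block row sums and block column sums of the same matrix. No lemma from the source paper is used.

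## 2. Background and Related Work

### 2.1 Group Sparsity and Rescaling

The penalty is the group lasso of Yuan and Lin (2006). The use of rescaling to compare weights that enter a model as a product is well established (Du et al., 2018; Ziyin, 2024). Kobayashi et al. (2024) show that weight decay balances query and key matrices at stationary points. Duersch et al. (2026) give an equilibrium identity and a balance condition for group lasso penalties in transformers.

Our Lemma 1 is an instance of this known technique. What we add is the counterexample and the use of the identity to obtain localization thresholds.

### 2.2 Limitations of the Prior Argument

A version of the claim for global minimizers appears in Diederich (2025a), and the stationary-point threshold is restated in Diederich (2025c). We know of no earlier correction. The argument in Diederich (2025b) has three gaps:

- It checks that a zero block is compatible with stationarity, whereas the claim requires that a nonzero block be incompatible.
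- Its Step 2 uses the Lipschitz constant of the loss to bound derivatives with respect to attention weights. This omits the size of the values.
- Its Step 3 bounds the attention-weighted mean key by a multiple of $e^{-\delta/\tau}$. That mean is dominated by the attended keys and need not be small.

## 3. Mathematical Framework

### 3.1 Setup and Notation

Positions $1,\dots,N$ are partitioned into blocks $X_1,\dots,X_p$. Each head has its own weights, and we omit the head index when one head is fixed. A position $t\in X_i$ with input $x_t$ has

$$q_t=W_{Q,i}^\top x_t,\qquad k_t=W_{K,i}^\top x_t,\qquad v_t=W_V^\top x_t .$$

At temperature $\tau>0$, the logits, attention weights and outputs are

$$z_{tj}=\frac{q_t^\top k_j}{\tau},\qquad a_{tj}=\frac{e^{z_{tj}}}{\sum_l e^{z_{tl}}},\qquad o_t=\sum_j a_{tj}v_j .$$

In the *single-layer model*, the prediction $f_\theta(x)$ is the list of these outputs. With $F(\theta)=\mathbb E[\ell(f_\theta(x),y)]$ and $\ell\ge0$, the objective is

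$$L(\theta)=F(\theta)+\sum_{h,i}\alpha_i^{(h)}\big(\|W^{(h)}_{Q,i}\|_F+\|W^{(h)}_{K,i}\|_F\big)+\beta\|W_V\|_F^2 ,$$

where $\alpha_i^{(h)}\ge0$ and $\beta>0$.

A point is **stationary** if $-\nabla F$ is a subgradient of the penalty there. As in the source's gradient computation, we take the loss to be differentiable at the point, with differentiation allowed under the expectation.

### 3.2 Anchor Sets and Margin Definition

Each block has a nonempty anchor set $A_i\subseteq X_i$. A query $q$ governed by block $i^*$ has margin

$$\Delta(q)=\min_{l\in A_{i^*}}q^\top k_l-\max_{j\in\bigcup_{i\ne i^*}A_i}q^\top k_j .$$

## 4. Formal Assumptions and Regularity Conditions

The source makes four assumptions.

*Assumption A.* The loss is $L_\ell$-Lipschitz in the prediction.

*Assumption B.* We have $\|x_t\|\le R_x$, and $|X_i|^{-1}\sum_{t\in X_i}\mathbb E(u^\top x_t)^2\le\sigma_X^2$ for every block and unit vector $u$.

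*Assumption C.* Queries governed by $i^*$ have $\Delta(q)\ge\delta>0$ with probability at least $1-\varepsilon$, where $\varepsilon$ is small.

*Assumption D.* For $i\ne i^*$ and unit vectors $u,u'$, we have $|\mathbb E_{t\in X_i,\,t'\in X_{i^*}}[(u^\top x_t)(u'^\top x_{t'})]|\le\rho_{\max}<1$.

*Localization Claim (Diederich, 2025b, Theorem 1).* Suppose A–D hold and, in every head, each block $i\ne i^*$ has

$$\alpha_i\ \ge\ \lambda_i:=\frac{2L_\ell R_x\sigma_X\sqrt{|X_i|}}{\tau(1-\rho_{\max})}\,e^{-\delta/\tau}.$$

Then $W_{Q,i}=W_{K,i}=0$ for all $i\ne i^*$ at every stationary point.

**Note on Assumption C.** The margin depends on the weights. We impose it at the stationary point under consideration, which is where the source's proof uses it.

It cannot hold at all weights, since it fails when $W_Q=0$. Nor can it hold at all stationary points of a single-layer model with a smooth loss. The logits are bilinear, so $W_Q=W_K=0$ with an optimal $W_V$ is stationary, and its margin is zero. An optimal $W_V$ exists because $\beta>0$.

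## 5. Main Result: Failure of Localization

*Theorem 1 (Non-Localized Stationary Points)*

Let $\tau,\delta,\beta,M>0$ be arbitrary. There is a single-layer model with one head, two singleton blocks, $i^*=1$, and penalties $\alpha_1>0$ and $\alpha_2\ge M$, which has a stationary point such that:

1. Assumptions A–D hold with $L_\ell=1$, $R_x=\sigma_X=\tfrac12$ and $\rho_{\max}=\tfrac14$. Every query has margin exactly $\delta$.
2. Both $W_{Q,1}$ and $W_{Q,2}$ are nonzero.
3. If $\delta\ge4\tau$, the point is a global minimizer.

Taking $M>\lambda_2=\frac{2}{3\tau}e^{-\delta/\tau}$ refutes the localization claim.

**Proof.**

**Step 1: The model.** Let $X_t=A_t=\{t\}$ and $x_t=\tfrac12e_t\in\mathbb R^2$ for $t=1,2$. Queries, keys and values are scalars. Fix $0<w_1\le\frac12$, put $w_2=1-w_1$, and take

$$\ell(o,y)=|y-w_1o_1-w_2o_2|,\qquad y=1/\beta .$$

Assumptions A, B and D hold with the stated constants.

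Only entry $t$ of $W_{Q,t}$ and of $W_{K,t}$ affects the loss. We set the other entries to zero, which is optimal and satisfies their stationarity conditions. With $s(z)=1/(1+e^{-z})$, the objective becomes

$$L=|y-\bar a v_1-(1-\bar a)v_2|+\sum_{t}2\alpha_t(|q_t|+|k_t|)+4\beta(v_1^2+v_2^2),\tag{1}$$

where $\bar a=\sum_t w_t\,s\big(q_t(k_1-k_2)/\tau\big)$.

**Step 2: A stationary point.** Define

$$q=\sqrt{\delta w_1},\quad \kappa=\sqrt{\delta/w_1},\quad a=s(\delta/\tau),\quad c=\frac{a(1-a)(2a-1)}{8\beta\tau},\quad \alpha_t=\frac{c\kappa w_t}{2}.$$

Consider the point

$$q_1=q_2=q,\qquad (k_1,k_2)=(\kappa,0),\qquad (v_1,v_2)=\frac{(a,\,1-a)}{8\beta}.$$

Both queries are nonzero and have margin $q\kappa=\delta$. The expression inside the first absolute value in (1) is positive, so $F$ is smooth nearby. Using $q=\kappa w_1$, we find

$$\partial_{v_t}F=-8\beta v_t,\qquad \partial_{q_t}F=-c\kappa w_t=-2\alpha_t,\qquad \partial_{k_1}F=-\partial_{k_2}F=-cq=-2\alpha_1 .$$

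These cancel the penalty derivatives in the five nonzero coordinates. At $k_2=0$, stationarity requires $2\alpha_1\le2\alpha_2$, which holds because $w_1\le w_2$.

Finally, $\alpha_2\to\infty$ as $w_1\to0$. This proves parts 1 and 2, which already refute the claim.

**Step 3: Global minimality.** Write $z_0=\delta/\tau$, $\psi=s(1-s)$ and $\eta(z)=\sqrt z\,\psi(z)\tanh(z/2)$. For arbitrary weights, put $z_t=|q_t(k_1-k_2)|/\tau$.

Drop the first absolute value in (1) and minimize over $v$. The loss and the value penalty together are at least

$$y-\frac1{16\beta}+\frac{\bar a(1-\bar a)}{8\beta}.$$

Since $u(1-u)$ is concave and $\psi$ is even, $\bar a(1-\bar a)\ge\sum_tw_t\psi(z_t)$. By $\alpha_2\ge\alpha_1$ and the AM–GM inequality, the group penalty is at least

$$c\sum_tw_t\big(\kappa|q_t|+q|k_1-k_2|\big)\ \ge\ 2c\sum_tw_t\sqrt{\delta\tau z_t}.$$

As $c\sqrt{\delta\tau}=\eta(z_0)/(8\beta)$, we obtain

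$$L\ \ge\ y-\frac1{16\beta}+\frac1{8\beta}\sum_tw_t\,\varphi(z_t),\qquad \varphi(z):=\psi(z)+2\eta(z_0)\sqrt z .$$

Equality holds at the point of Step 2, where $z_1=z_2=z_0$. It remains to show that $z_0\ge4$ minimizes $\varphi$ on $[0,\infty)$.

We have $\varphi'(z)=(\eta(z_0)-\eta(z))/\sqrt z$. The function

$$(\ln\eta)'(z)=\frac1{2z}-\tanh\frac z2+\frac1{\sinh z}$$

is strictly decreasing and negative for $z\ge4$. Thus $\eta$ rises from $0$ and then falls, with $z_0$ on the falling part. Hence $\varphi$ rises, falls until $z_0$, and rises again. Its minimum is at $0$ or $z_0$, and

$$\varphi(z_0)\le(1+2z_0)e^{-z_0}\le9e^{-4}<\tfrac14=\varphi(0).\qquad∎$$

**Note on other readings.** The failure persists under the following variations of the claim.

- *Shared projections.* Since $x_t$ is supported on coordinate $t$, formula (1) also describes shared matrices $W_Q,W_K$ whose rows are the penalized groups.
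- *Margin on fewer queries.* Both queries have the margin, so it does not matter which of them Assumption C covers.
- *All penalties above threshold.* For $w_1=\frac12$ we have $\alpha_1=\alpha_2$, and this common value tends to infinity as $\beta\to0$. Replacing the keys by $(\kappa/2,-\kappa/2)$ preserves $L$, $\nabla F$ and stationarity. All four query and key groups are then nonzero. We call this the *symmetric example*.
- *Each query governed by its own block.* In the symmetric example, take instead $\ell=|y-(o_1-o_2)/2|$, $q_2=-q$ and $v_1=-v_2=(2a-1)/(16\beta)$. The derivative formulas of Step 2 hold with the sign of $\partial_{q_2}F$ reversed, so the point is stationary. Each query has margin $\delta$ toward its own block, and all four groups are nonzero.

## 6. Corrected Localization Results

Fix one head in a network of any depth, and let Assumption B refer to the inputs of that head. We use the following form of Assumption A at the stationary point.

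*Assumption A′ (Output Sensitivity).* There are constants $\Lambda>0$ and $w_t\ge0$, with $\sum_tw_t=1$, such that $u_t:=\nabla_{o_t}\ell$ satisfies $\|u_t\|\le\Lambda w_t$ almost surely.

In the single-layer model, Assumption A gives A′ with $\Lambda=NL_\ell$ and $w_t=1/N$. If the loss is an average over positions of $L_\ell$-Lipschitz losses, one can take $\Lambda=L_\ell$.

Let $B_V$ bound the operator norm of the head's $W_V$, and put

$$G=2\Lambda R_xB_V .$$

We take $R_x$, $\sigma_X$ and $B_V$ positive. The bound $B_V$ is not an extra assumption. Stationarity in $W_V$ reads $2\beta W_V=-\mathbb E\sum_{t,j}a_{tj}x_ju_t^\top$, so one may always take

$$B_V=\frac{\Lambda R_x}{2\beta},\qquad G=\frac{\Lambda^2R_x^2}{\beta}.\tag{2}$$

*Lemma 1 (Row and Column Sums)*

Assume A′ and B, and let $d_{tj}=\partial\ell/\partial z_{tj}$. Then $\sum_jd_{tj}=0$ and $|d_{tj}|\le Gw_ta_{tj}$. At a stationary point,

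$$\alpha_i\|W_{Q,i}\|_F=-\mathbb E\sum_{t\in X_i}\sum_jd_{tj}z_{tj},\qquad \alpha_i\|W_{K,i}\|_F=-\mathbb E\sum_t\sum_{j\in X_i}d_{tj}z_{tj}.\tag{3}$$

In particular,

$$\sum_i\alpha_i\|W_{Q,i}\|_F=\sum_i\alpha_i\|W_{K,i}\|_F.\tag{4}$$

**Proof.** Differentiating the softmax gives $d_{tj}=a_{tj}\,u_t^\top(v_j-o_t)$. The first two assertions follow, since $o_t=\sum_ja_{tj}v_j$ and $\|v_j\|\le R_xB_V$.

Multiplying $W_{Q,i}$ by $r>0$ multiplies its penalty and the logit rows $t\in X_i$ by $r$. The derivative of $L$ at $r=1$ vanishes, which is the first identity in (3). Scaling $W_{K,i}$ acts on the columns $j\in X_i$ and gives the second. Summing over $i$ gives (4). ∎

### 6.1 Localization with a Margin

*Assumption C′ (Margin for Nonzero Queries).* Almost surely $\|q_t\|\le B_Q$, where $B_Q>0$. For each $t$, with probability at least $1-\varepsilon$, either $q_t=0$ or

$$q_t^\top k_l\ge q_t^\top k_j+\delta\qquad\text{for all }l\in A_{i^*},\ j\notin X_{i^*}.$$

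The comparison is with all outside keys, as it is in the proof of the source's Lemma 1. Zero queries must be exempt, because localization makes the off-block queries zero.

*Theorem 2 (Exponential Threshold)*

Suppose A′, B and C′ hold at a stationary point, and that for every $i\ne i^*$,

$$\alpha_i\ \ge\ \mu_i:=\frac{GB_Q}{\tau}\left(\frac{\sigma_X|X_i|}{|A_{i^*}|}\,e^{-\delta/\tau}+\varepsilon R_x\right).$$

Then $W_{K,i}=0$ for all $i\ne i^*$. If $\alpha_{i^*}=0$, then also $W_{Q,i}=0$ for all $i\ne i^*$.

**Proof.**

**Step 1: Keys.** Fix $i\ne i^*$. Applying Assumption B to each column of $W_{K,i}$, and then Cauchy–Schwarz, gives

$$\sum_{j\in X_i}\mathbb E\|k_j\|\le\sigma_X|X_i|\,\|W_{K,i}\|_F .$$

Zero queries contribute nothing to (3). A query with the margin has $a_{tj}\le(1+|A_{i^*}|e^{\delta/\tau})^{-1}$ for $j\in X_i$. On the remaining event, of probability at most $\varepsilon$, we use $\sum_{j\in X_i}a_{tj}\|k_j\|\le R_x\|W_{K,i}\|_F$. Since $|z_{tj}|\le B_Q\|k_j\|/\tau$, Lemma 1 yields

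$$\alpha_i\|W_{K,i}\|_F\le\frac{GB_Q}{\tau}\left(\frac{\sigma_X|X_i|}{1+|A_{i^*}|e^{\delta/\tau}}+\varepsilon R_x\right)\|W_{K,i}\|_F .$$

The coefficient on the right is strictly less than $\mu_i$, so $W_{K,i}=0$.

**Step 2: Queries.** If $\alpha_{i^*}=0$, the right side of (4) is now zero. So is every term on the left, and $\alpha_i>0$ for $i\ne i^*$. ∎

*Corollary 1 (Recovery of the Original Threshold)*

Suppose A′, B and C′ hold at a stationary point with $\Lambda\le L_\ell$, $B_QB_V\le1$ and $\varepsilon=0$. Suppose also that $\alpha_{i^*}=0$ and $|A_{i^*}|\ge(1-\rho_{\max})\sqrt{|X_i|}$ for all $i\ne i^*$. If $\alpha_i\ge\lambda_i$ for all $i\ne i^*$, then $W_{Q,i}=W_{K,i}=0$ for all $i\ne i^*$.

**Proof.** These conditions give $\mu_i\le\lambda_i$. ∎

**Note on consistency.** The hypotheses of Theorem 2 can be met with nonzero target weights. In (1), take $w_1=0$ and $\alpha_1=0$. The point $(q_1,k_1)=(1,\delta)$, $q_2=k_2=0$, $v_1=v_2=1/(16\beta)$ satisfies C′ and is stationary for every $\alpha_2$.

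### 6.2 Localization without a Margin

*Theorem 3 (Margin-Free Threshold)*

Assume A′ and B, and let $\alpha_{\min}=\min_i\alpha_i>0$. At every stationary point, $W_{Q,i}=W_{K,i}=0$ for each block with

$$\alpha_i>\frac{\Lambda^4R_x^6\ln N}{\beta^2\,\tau\,\alpha_{\min}}.$$

In the single-layer model, Assumptions A and B suffice, with $\Lambda=NL_\ell$.

**Proof.** Let $S$ be the common value in (4). The difference $z_{tj}-\ln a_{tj}$ does not depend on $j$, and $\sum_jd_{tj}=0$. Since entropy is at most $\ln N$,

$$S=\mathbb E\sum_{t,j}d_{tj}\ln\frac1{a_{tj}}\le G\,\mathbb E\sum_tw_t\sum_ja_{tj}\ln\frac1{a_{tj}}\le G\ln N .$$

Every query and key therefore has norm at most $R_xG\ln N/\alpha_{\min}$.

Let $W$ be $W_{Q,i}$ or $W_{K,i}$. In the corresponding identity (3), each logit has one factor of norm at most $R_x\|W\|_F$. As $\sum_{t,j}|d_{tj}|\le G$,

$$\alpha_i\|W\|_F\le\frac{G^2R_x^2\ln N}{\tau\,\alpha_{\min}}\,\|W\|_F .$$

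With $G$ from (2), this forces $W=0$. ∎

## 7. The Locality Dial: Limits of the Thresholds

The examples of Section 5 satisfy A′ and C′ with $\Lambda=1$, $B_Q=q$, $B_V=1/(4\beta)$ and $\varepsilon=0$. They limit how far the corrections can be improved.

1. **The target penalty matters.** As $w_1\to0$, the queries shrink, the values stay fixed, and $\alpha_2\to\infty$, yet $W_{Q,2}\ne0$. The condition $\alpha_{i^*}=0$ therefore cannot be dropped from the query conclusion of Theorem 2 or Corollary 1.
2. **The key threshold is tight within a factor of two.** The symmetric example has $W_{K,2}\ne0$ and $\alpha_2/\mu_2=a^2(2a-1)/2$. This ratio tends to $\frac12$ as $\delta/\tau\to\infty$.
3. **Theorem 3 has the right order.** For $\delta=\tau$ and any $w_1\le\frac12$, we have $\alpha_1\alpha_2=c^2\tau w_2/4>10^{-5}/(\beta^2\tau)$ and $W_{Q,2}\ne0$. A threshold of order $1/(\beta^2\tau\alpha_{\min})$ is thus necessary under its hypotheses.

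The source's localist regime, $\delta=2$ and $\tau=0.1$, is also affected. There our example has $\lambda_2\approx1.4\times10^{-8}$. With $\beta=0.01$, the symmetric example is a non-localized global minimizer whose penalties both exceed $9\lambda_2$. With $\beta\approx1.3\times10^{-10}$, both equal the recommended value $10$.

## 8. Conclusion

The localization claim is false under Assumptions A–D, even for global minimizers. Its conclusion does hold in two settings:

- **Unpenalized target block:** an exponentially small threshold suffices when queries are bounded and all nonzero queries have the margin.
- **All blocks penalized:** a threshold of order $1/(\beta^2\tau\alpha_{\min})$ suffices, with no margin or incoherence assumption.

Theorems 3 and 5 of Diederich (2025b), on preserving localization under recruitment, invoke the original claim and need corresponding revision. We have not examined that paper's termination results.
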